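\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\FP}{\mathcal{F}^P}
\newcommand{\FR}{\mathcal{F}^R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\ul}{\underline}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Optimal Rates for Learning Contextual MDPs with Few ERM Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the sample complexity of learning a contextual MDP with unknown context-dependent dynamics. For finite dynamics and reward classes $\FP,\FR$ it is $|S||A|(H^2\log|\FP|+\log|\FR|)/\epsilon^2$. For per-layer classes of pseudo-dimension $d$ it is $dH^3|S||A|/\epsilon^2$. We also prove a regret bound that matches the lower bound of Levy, Rosenberg, Cohen and Mansour, closing the gap they left open. Our algorithms solve small linear programs and refit their model with an ERM oracle only $\widetilde O(H)$ times.
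\end{abstract}

\noindent\textbf{Keywords:} Contextual MDP, Sample Complexity, Regret, Oracle Efficiency

\section{Introduction}
Sequential decision problems often come in families. A tutoring system holds the same short dialogue with every student, but the effect of a hint depends on who the student is. In a contextual Markov decision process (CMDP), each episode starts with an observed context that determines both the dynamics and the rewards. A context may never repeat, so the learner has to generalize through function classes.

Levy and Mansour~\cite{LM22} reduced this problem to supervised learning. With an empirical risk minimization (ERM) oracle for the square loss, their main theorem uses $\widetilde O(dH^{13}|S|^{15}|A|^2/\epsilon^8)$ episodes. (For the absolute loss they state $\widetilde O(dH^{9}|S|^{11}|A|^2/\epsilon^6)$.) Later algorithms either make few oracle calls and pay a large polynomial in $H,|S|,|A|$~\cite{QHS24}, or refit their model after every episode~\cite{LRCM26a,LRCM26b}. The best of the latter is optimal in the dynamics term and leaves a polynomial gap in the reward term.

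\head{Our contributions.}
Table~\ref{tbl} compares the following results with earlier work.

Our main result (Theorem~\ref{thm:main}) is a sample complexity bound that is optimal up to logarithmic factors (Theorem~\ref{thm:lower}) and has no burn-in term. Compared with the best previous bound~\cite{LRCM26b}, it saves a factor $H$ in the reward term and reduces the number of model updates from one per episode to $\widetilde O(H)$ in total. It also covers infinite classes and misspecified rewards, and the learned model evaluates all policies simultaneously.

Like the recent literature, Theorem~\ref{thm:main} fits the dynamics with a logarithmic loss. With only the square-loss oracle of~\cite{LM22}, we still obtain the rate $\epsilon^{-2}$ (Theorem~\ref{thm:square}).

For regret, \cite{LRCM26b} ask whether the factor $H|A|$ in their reward term is necessary, since their lower bound has $|A|+H$. We show that it is not (Theorem~\ref{thm:regret}).

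\begin{table}[ht]
\centering\footnotesize
\caption{Bounds under realizability, without logarithmic factors. Each of our updates refits all layers, whereas an update in~\cite{LM22} fits one layer. In~\cite{QHS24} the return is at most $1$ and $|S|$ counts the states of one step. The sample bound of~\cite{LRCM26b} follows from their regret bound by online-to-batch conversion.}\label{tbl}
\begin{tabular}{|l|l|l|c|}
\hline
Setting & Result & Bound & Updates\\ \hline
Samples, & \cite{LM22}, square loss & $dH^{13}|S|^{15}|A|^2/\epsilon^8$ & $H$\\
per-layer classes & Theorem~\ref{thm:square}, square loss & $dH^3|S|^3|A|^2/\epsilon^2$ & $H$\\
 & Theorem~\ref{thm:main} (tight) & $dH^3|S||A|/\epsilon^2$ & $H$\\ \hline
Samples, & \cite{QHS24} & $H^7|S|^4|A|^3\log(|\FP||\FR|)/\epsilon^2$ & $H$\\
finite classes & \cite{LRCM26b} & $|S||A|(H^2\log|\FP|+H\log|\FR|)/\epsilon^2$ & $T$\\
 & Theorem~\ref{thm:main} (tight) & $|S||A|(H^2\log|\FP|+\log|\FR|)/\epsilon^2$ & $H$\\ \hline
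Regret, & \cite{LRCM26b} & $H\sqrt{T|S||A|\log|\FP|}+\sqrt{T|S||A|H\log|\FR|}$ & $T$\\
finite classes & Theorem~\ref{thm:regret} (tight) & $H\sqrt{T|S||A|\log|\FP|}+\sqrt{T|S|(|A|+H)\log|\FR|}$ & $H$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\noindent\textbf{Contextual reinforcement learning.}
CMDPs go back to Hallak et al.~\cite{HDM15}. The first $\sqrt T$ regret bounds with offline oracles assumed minimum reachability~\cite{LM23} or a bounded eluder dimension~\cite{LCCM24}. Qian et al.~\cite{QHS24} removed these assumptions, and Levy et al.~\cite{LRCM26a} obtained the right dependence on $|S||A|$. The work closest to ours is~\cite{LRCM26b}. From~\cite{LRCM26a} we take the idea of evaluating all past policies under the newest model. From~\cite{FKQR21,LRCM26b} we take the idea of measuring errors on whole, possibly stopped, trajectories. Lemma~\ref{lem:chain} is a variant of the known subadditivity of the Hellinger distance~\cite{J09,FHQR24}.

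\head{Reward-free and batched exploration.}
The exploration phase of Theorem~\ref{thm:main} is reward-free in the sense of~\cite{JKSY20}. Occupancy measures that are clipped or restricted according to the data are used, one layer at a time, in~\cite{HCJ23,QHS24,HQS26}. Our capacity constraints are related, but act on all layers at once. Zhang et al.~\cite{ZJZJ22} show that $\sqrt T$ regret requires $\Omega(H/\log_{|A|}T)$ batches even without contexts, so our number of batches is nearly optimal. Our lower bound adapts the instance of Domingues et al.~\cite{DMKV21}, which \cite{LRCM26b} also lift to CMDPs.

\head{Contextual bandits.}
Counterfactual counts are due to Xu and Zeevi~\cite{XZ20}. Simchi-Levi and Xu~\cite{SX22} obtained optimal regret with few offline regression calls when $H=1$.

\section{Preliminaries and Notations}
\noindent\textbf{Contextual MDP.}
The state space $S$ is split into layers $S_0=\{s_0\},S_1,\dots,S_H$, and $A$ is the action set. A \emph{pair} is $x=(s,a)$ with $s\notin S_H$. We write $N=|S||A|$, so $H\le N$. In each episode a context $c$ is drawn i.i.d.\ from an unknown distribution on a finite set of arbitrary size. It selects an MDP $\mathcal M(c)$ in which the pair $x$ yields a reward in $[0,1]$ with mean $r^c(x)$ and leads to a state of the next layer with law $P^c_x$. A trajectory $\tau$ visits pairs $x_0,\dots,x_{H-1}$.

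\head{Policies.}
Policies are Markov unless stated otherwise. We write $V^\pi_M$ for the expected return of $\pi$ in $M$, and $q(x|\pi,P)$ for the probability that $\pi$ visits $x$ under $P$. An optimal policy for $\mathcal M(c)$ is denoted $\pi^\star_c$. The \emph{suboptimality} of $(\pi_c)_c$ is $\E_c[V^{\pi^\star_c}_{\mathcal M(c)}-V^{\pi_c}_{\mathcal M(c)}]$. The \emph{regret} is the sum of the suboptimalities of the policies used in $T$ episodes.

\head{ERM oracle.}
The class $\FP$ consists of functions $f(c,x,s')\in[0,1]$ and contains the true dynamics. The class $\FR$ consists of functions $f(c,x)\in[0,1]$. We form data sets as in~\cite{LM22}. An observed reward gives one example, and rewards are fitted with $\ell_2(z,y)=(z-y)^2$. An observed transition gives the examples $((c,x_h,s'),\I[s'=s_{h+1}])$ for all $s'\in S_{h+1}$. These are fitted with $\ell_2$ or with $\ell_{\log}(z,y)=z-y\ln z$, where $0\ln0=0$. For classes of transition kernels, the latter is maximum likelihood. We normalize the minimizer $\wh f$ over $s'$ to get a kernel $\wh P$, using the uniform law if the sum is zero.

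\head{Function class complexity.}
Fix a budget of $T$ episodes and $\delta\in(0,1)$. Round every function value up to a multiple of $1/(TH|S|)$. Let $\mathcal N(\mathcal F)$ be the largest number of distinct restrictions of the rounded class to $2T$ contexts. The learner knows numbers
\[
d_P\ge\ln(4T\mathcal N(\FP)/\delta),\qquad d_R\ge\ln(4T\mathcal N(\FR)/\delta).
\]
For finite classes $\mathcal N(\mathcal F)\le|\mathcal F|$. The \emph{per-layer classes} of~\cite{LM22} are products of $H$ classes of pseudo-dimension at most $d$, and one oracle call amounts to one call per layer. Sauer's lemma, applied to the subgraphs in each layer, then allows $d_P,d_R=O(Hd\log(TN)+\log(1/\delta))$.

\head{Counterfactual counts and errors.}
Fix a context and a list of episodes. Let $\nu$ be the sum, over these episodes, of the true trajectory laws of the policies that would have been played in this context. The \emph{count} of $x$ is $n(x)=\nu(\{\tau:x\in\tau\})$. For a function $\phi\ge0$ on pairs and $B\ge1$, the \emph{truncated error} is
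\[
\Err_B(\phi)=\int\min\Big\{B,\sum_h\phi(x_h)\Big\}\,d\nu .
\]
The triangular discrimination is $\Delta(p,p')=\sum_i(p_i-p'_i)^2/(p_i+p'_i)$. It satisfies
\begin{equation}\label{eq:div}
2\,\TV(p,p')^2\le\Delta(p,p')\le\min\Big\{\|p-p'\|_1,\;2\sum_i\big(\sqrt{p_i}-\sqrt{p'_i}\big)^2\Big\}.
\end{equation}
As functions on pairs, $\Delta(x)=\Delta(P_x,\wh P_x)$ and $\TV(x)=\TV(P_x,\wh P_x)$.

\head{Mathematical notations.}
We set $L=\ln(1+4T)$ and $K=\lceil68HL\rceil$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithms. When the context is fixed we omit it, and $\E^\pi$ denotes expectation over a trajectory of $\pi$ under the true dynamics.

\section{Context Dependent Dynamics: Sample Complexity}\label{sec:pac}
\noindent\textbf{Our approach.}
We explore all layers together, in $K$ rounds. Each step is flagged with probability inversely proportional to its estimated count, and we maximize the probability of raising a flag. A long round could be wasted on a route that exists only in the estimated model. To prevent this, a round may not plan more visits to a pair than the pair has already received, or than a fixed threshold if that is larger. Within these capacities, the planned visit counts are accurate up to a factor of two and a small additive term.

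\head{Probes.}
Fix a context. Round $k$ has $m_k$ episodes and a model $\wh P_k$ fitted on the earlier rounds. Each pair has a threshold $\lambda_x\ge\lambda\ge1$. Given the earlier policies $\pi_1,\dots,\pi_{k-1}$, let
\begin{equation}\label{eq:b}
\wh n(x)=\sum_{i<k}m_i\,q(x|\pi_i,\wh P_k),\qquad w(x)=\max\{\lambda_x,\wh n(x)\},\qquad b(x)=\frac{\lambda_x}{w(x)} .
\end{equation}
A \emph{probe} $\mu$ consists of numbers $\mu(a|s)\ge0$ with $\sum_a\mu(a|s)\le1$. In state $s$ it plays $a$ with probability $\mu(a|s)$, and with the remaining probability it \emph{retires}. After playing $x$ it is \emph{flagged} with probability $b(x)$. Retiring and being flagged both end the probe. Consider the linear program
\begin{equation}\label{eq:lp}
\begin{gathered}
\max_{y\ge0}\ \sum_xy(x)\big(b(x)-g(x)\big)\qquad\text{subject to}\qquad m_k\,y(x)\le w(x)\quad\forall x,\\
\sum_ay(s,a)\le\I[s=s_0]+\sum_x(1-b(x))\,y(x)\,\wh P_k(s|x)\quad\forall s\notin S_H ,
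\end{gathered}
\end{equation}
where $g\ge0$ is a cost. The second line holds exactly when $y(x)$ is the probability that some probe plays $x$ under $\wh P_k$. That probe is obtained by dividing $y(s,a)$ by the right-hand side, with $0/0=0$. Let $\mu_k$ be the probe of an optimal solution, with ties broken by a fixed rule.

\head{Algorithm overview.}
In this section $g=0$, $\lambda_x=\lambda$ and $m_k=m$. The policy $\pi_k$ equals $\mu_k$ with the retirement probability moved to a fixed action. Algorithm~\ref{alg} stores only the fitted models and rebuilds the policies of a context when it appears. An episode therefore costs at most $K$ linear programs in $N$ variables and $K^2$ occupancy computations.

\begin{algorithm}[ht]
\caption{Exploration with capacities}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State fit $\wh P_k$ on the transitions of rounds $1,\dots,k-1$
\For{$m$ episodes}
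\State observe $c$ and compute $\pi^c_1,\dots,\pi^c_k$ in turn from \eqref{eq:b} and \eqref{eq:lp}
\State play $\pi^c_k$ and record the transitions
\EndFor
\EndFor
\State fit $\wh P$ on all recorded transitions
\State play each of $\pi_1,\dots,\pi_K$ for $m$ new episodes, and fit $\wh r$ on their rewards
\State \textbf{return} the model $\wh{\mathcal M}(c)=(\wh P^c,\wh r^c)$
\end{algorithmic}
\end{algorithm}

\head{Approximate optimal policy.}
On context $c$ we output an optimal policy $\wh\pi^\star_c$ of $\wh{\mathcal M}(c)$. The rewards need not be realizable. Their approximation error is $\alpha^2=\inf_{f\in\FR}\E[(f(c,x)-r^c(x))^2]$, where $(c,x)$ is distributed as a uniformly chosen step of the reward-fitting episodes, given the exploration phase.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $\epsilon\in(0,1]$ and
\[
T\ge C\,\frac{|S||A|\,(H^2d_P+d_R)\,L}{\epsilon^2}.
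\]
Run Algorithm~\ref{alg} with $\ell_{\log}$, $\lambda=\sqrt{Td_P/(NL)}$ and $m=\lfloor T/(2K)\rfloor$. It uses at most $T$ episodes, $O(HL)$ dynamics oracle calls and one reward oracle call. With probability at least $1-\delta$,
\[
\E_c\Big[\max_\pi\big|V^\pi_{\mathcal M(c)}-V^\pi_{\wh{\mathcal M}(c)}\big|\Big]\le\frac\epsilon2+C\alpha\sqrt{HNL}.
\]
In particular, $\wh\pi^\star$ has suboptimality at most $\epsilon+2C\alpha\sqrt{HNL}$.
\end{theorem}

The approximation term stated in~\cite{LM22} is $2\alpha H$, which is smaller than ours. That term cannot hold in general when $\alpha$ is measured under the sampling distribution. Take $H=1$, $\FR=\{0\}$ and a huge uniform context space, and in each context give reward $1$ to one random action and $0$ to the others. Uniformly sampled actions give $\alpha=|A|^{-1/2}$, while every learner has expected suboptimality close to $1-1/|A|$.

\head{Analysis outline.}
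Fix a context, and let $e_k=\Err_1(\Delta)$ be the error of $\wh P_k$ on rounds $1,\dots,k-1$. Round $k$ is \emph{good} for this context if $e_k\le\lambda/144$. The oracle guarantees $\E_c[e_k]\lesssim d_P$, so most rounds are good for most contexts. The central step is the following lemma.

\begin{lemma}[coverage]\label{lem:cover}
Suppose at least half of the rounds are good for a context, and let $n$ be its counts after round $K$. Then every policy $\pi$ satisfies
\[
\E^\pi\Big[\min\Big\{1,\sum_h\frac{\lambda}{\lambda+n(x_h)}\Big\}\Big]\le\frac{1728\,\lambda NL}{Km}.
\]
\end{lemma}

The proof resembles the work-plus-depth bound for greedy scheduling~\cite{G66}. A pair at capacity has its count multiplied by a constant, so any one trajectory meets such a pair in only $O(HL)$ good rounds. In the other good rounds, the program gains at least what it could gain by following $\pi$. The total gain is bounded by a logarithmic potential. A truncation argument (Lemma~\ref{lem:trunc}) then turns coverage into a value bound without losing a factor $H$ on the rewards. The proofs are in Appendices~\ref{app:erm}--\ref{app:pac}.

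\head{Square loss.}
With $\ell_2$ for the dynamics, the right threshold depends on the context. We run the exploration loop separately for each $\lambda=2^j$, $0\le j<I$, where $I=1+\lceil\log_2(144T)\rceil$ and $m=\lfloor T/(2KI)\rfloor$. We then fit $\wh P$ on the pooled data, and fit $\wh r$ on $m$ new episodes of each of the $KI$ policies.

\begin{theorem}\label{thm:square}
There is a universal constant $C$ such that, if $\epsilon\in(0,1]$ and
$T\ge C(H^2|S|N^2d_PL^4+Nd_RL^2)/\epsilon^2$,
this variant makes $O(HL^2)$ square-loss oracle calls and, with probability at least $1-\delta$, has suboptimality at most $\epsilon+C\alpha L\sqrt{HN}$.
\end{theorem}

\head{Lower bound.}
Both terms of Theorem~\ref{thm:main} are necessary, whatever oracles the learner uses. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $H=3h_0$ with $h_0\ge8$, let $|A|\ge2$, $1\le n_0\le|A|^{h_0}$, $d\ge1$ and $\epsilon\le1/16$. There is a layered state space with $|S|=\Theta(Hn_0)$, and classes of each type below, for which a learner that reaches suboptimality $\epsilon$ with probability above $2/3$ on all realizable instances needs:
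\begin{enumerate}
\item[(i)] $\Omega(dH^3N/\epsilon^2)$ episodes, for per-layer classes of pseudo-dimension at most $d$;
\item[(ii)] $\Omega(dH^2N/\epsilon^2)$ episodes, with $|\FP|\le N^d$ and $|\FR|=1$;
\item[(iii)] $\Omega(dN/\epsilon^2)$ episodes, with $|\FP|=1$ and $|\FR|\le N^d$.
\end{enumerate}
\end{theorem}

\section{Context Dependent Dynamics: Regret}\label{sec:regret}
In this section both classes are finite and realizable, $d_P=\ln(4T|\FP|/\delta)$ and $d_R=\ln(4T|\FR|/\delta)$.

\head{Our approach.}
Least squares controls the truncated reward error at the level $d_R$. The untruncated error can be $H$ times larger, if the errors lie on a path that past policies either followed entirely or avoided. We break this correlation by \emph{replaying} the past as a single Markov policy. An action that this policy plays with probability at most $1/H$ then suffers no such loss. The remaining actions are handled through the count of their state.

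\head{State counts.}
Before every state $s\notin S_H$ insert a dummy pair $s^\circ$, consisting of a new state with a single action that has reward $0$ and is known to lead to $s$. Trajectories now contain $2H$ pairs, and the count of $s^\circ$ is that of $s$. Put
\[
\lambda_P=\sqrt{\frac{Td_P}{NL}},\qquad\lambda_R=\sqrt{\frac{Td_R}{(N+H|S|)L}},\qquad\lambda=\lambda_P+\frac{\lambda_R}H,\qquad\lambda'=\lambda_P+\lambda_R .
\]
Original pairs have threshold $\lambda$ and dummy pairs have threshold $\lambda'$. Note that $\lambda\le\lambda'\le H\lambda$.

\head{Algorithm overview.}
Epoch $j=1,2,\dots$ consists of a replay followed by $K$ rounds of $2^{j-1}$ episodes each. Rounds are numbered consecutively across epochs, and $k_j$ is the first round of epoch $j$. Replay episodes are used only to fit rewards.

\emph{Replay.} Take $\wh n$ and $b$ from \eqref{eq:b} for round $k_j$, and let $t=\sum_{i<k_j}m_i$. For $t$ episodes play $\bar\pi(a|s)\propto\wh n(s,a)$, uniformly if these counts vanish. Fit $\wh r$ on these episodes. For the rest of the epoch use the pessimistic reward
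\[
\ul r(s,a)=\big(\wh r(s,a)-b^R(s,a)\big)_+,\qquad b^R(s,a)=4H\big(b(s,a)+b(s^\circ)\big),\qquad\ul r(s^\circ)=0 .
\]

\emph{Round $k$.} With $b$ from \eqref{eq:b} for round $k$, and $\ul V=0$ on $S_H$, compute
\[
\ul Q(x)=\ul r(x)-Hb(x)+(1-b(x))\,\wh P_{k,x}\ul V,\qquad\ul V(s)=\max_a\ul Q(s,a).
\]
Solve \eqref{eq:lp} with $g(s,a)=(\ul V(s)-\ul Q(s,a))/(3264H)$. The policy $\pi_k$ follows $\mu_k$ until the probe ends, and is greedy for $\ul Q$ from then on. It thus uses one bit of memory.

\begin{theorem}\label{thm:regret}
This algorithm makes $O(HL^2)$ dynamics oracle calls with $\ell_{\log}$ and $O(L)$ reward oracle calls. With probability at least $1-\delta$ its regret is
\[
O\Big(L^{3/2}\Big(H\sqrt{T|S||A|\,d_P}+\sqrt{T|S|(|A|+H)\,d_R}\Big)\Big).
\]
A variant that plays only Markov policies has the same regret and makes $O(T)$ calls.
\end{theorem}

The lower bound of \cite[Theorem~6.1]{LRCM26b} is $\widetilde\Omega(H\sqrt{T|S||A|\log|\FP|}+\sqrt{T|S|(|A|+H)\log|\FR|})$ when $\log|\FR|\gtrsim\log(T|S|)$. For smaller reward classes, our first term dominates up to logarithms. So Theorem~\ref{thm:regret} is tight up to logarithmic factors wherever that lower bound applies. Their regret is evaluated at the realized contexts, which by Azuma's inequality changes it by $O(H\sqrt{T\log(1/\delta)})$.

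\head{Analysis outline.}
Pessimism charges each epoch for the uncertainty along $\pi^\star$. Comparing the linear program with $\pi^\star$ yields a negative term that pays this charge for the next epoch, and the sum telescopes. See Appendix~\ref{app:regret}.

\section{Discussion}
The reward class enters the sample complexity through $|S||A|$ and the squared regret through $|S|(|A|+H)$. Hence, when $H\gg|A|$ and the reward term dominates, converting a worst-case regret bound cannot give the optimal sample complexity. We have not determined the exact logarithmic factors. We also do not know whether a square-loss oracle suffices for the rate of Theorem~\ref{thm:main}, or whether the regret of Theorem~\ref{thm:regret} is attainable with Markov policies and $\widetilde O(H)$ calls together.

\appendix

\section{Guarantees of the ERM Oracle}\label{app:erm}
We combine the usual exponential-moment argument (see, e.g., \cite{Z06}) with a ghost sample of contexts.

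\begin{lemma}\label{lem:erm}
Consider an oracle call on a predetermined set of at most $T$ episodes, where the policy of each episode is determined by earlier episodes. Each of the following holds with probability at least $1-\delta/(4T)$.
\begin{enumerate}
\item[(a)] For the dynamics with $\ell_{\log}$: $\E_c[\Err_1(\Delta)]\lesssim d_P$.
\item[(b)] For the dynamics with $\ell_2$: $\E_c[\Err_1(\|\wh f-P\|_2^2)]\lesssim d_P$, where the norm is over next states.
\item[(c)] For the rewards, and any fixed $B\ge1$ and $f^\star\in\FR$:
$\E_c[\Err_B((\wh r-r)^2)]\lesssim Bd_R+\sum(f^\star-r)^2$, where the sum is over the observed steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $d_*$ for $d_P$ or $d_R$, let $\delta'=\delta/(16T)$, and let $B=1$ in (a) and (b). If $Y_i\in[0,B]$ are adapted with conditional means $\bar Y_i$, then $e^{-Y_i/B}$ has conditional mean at most $e^{-\bar Y_i/(2B)}$. By Markov's inequality, with probability at least $1-\delta'$,
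\begin{equation}\label{eq:chernoff}
\textstyle\sum_i\bar Y_i\le2\sum_iY_i+2B\ln(1/\delta').
\end{equation}

\emph{One step.} For a function $f$, let $\Gamma$ be its loss minus the loss of the truth on one observed step at $(c,x)$. Let $\rho(c,x)$ be $\sum_{s'}(\sqrt f-\sqrt P)^2$, $\|f-P\|_2^2$ or $(f-r)^2$ in the three cases. In (a), with $|f|=\sum_{s'}f$ and using $z\le e^{z-1}$,
\[
\E[e^{-\Gamma/2}]=e^{(1-|f|)/2}\sum_{s'}\sqrt{Pf}\le e^{-\rho/2}.
\]
In (b) and (c), $\Gamma=\rho-2\chi$, where $\chi$ is centered and lies in an interval of length at most $2\sqrt\rho$. Hoeffding's lemma gives $\E[e^{-\Gamma/4}]\le e^{-\rho/8}$ and $\E[e^{\Gamma/4}]\le e^{3\rho/8}$. By Jensen's inequality the first of these bounds also holds in (a).

\emph{Uniform bound.} Pair the context $c_i$ of each episode with an independent copy $c_i'$. Generate the two by drawing two contexts in advance and ordering them by a fair coin at the start of episode $i$. Condition on the contexts drawn in advance. On them there are at most $\mathcal N$ rounded functions. For each one, the product of $e^{\rho/8-\Gamma/4}$ over the observed steps is a supermartingale. So with probability $1-\delta'$ all of them satisfy $\sum\rho\le2\sum\Gamma+O(d_*)$.

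Let $Y_i=\min\{B,\sum_h\rho(c_i,x_h)\}$ in episode $i$. Let $\psi_i(c)$ be the mean of the same quantity when the policy of episode $i$ is run in context $c$. The conditional mean of $Y_i$ is $(\psi_i(c_i)+\psi_i(c_i'))/2$. By \eqref{eq:chernoff} and a union bound, except with a further probability $\delta'$, all rounded functions satisfy
\[
\textstyle\sum_i\psi_i(c_i')\le4\sum\rho+O(Bd_*)\le8\sum\Gamma+O(Bd_*).
\]

\emph{The minimizer.} Apply this to the rounded output of the oracle, and drop the conditioning. This function and the policies are independent of $(c_i')_i$. Given the real data, \eqref{eq:chernoff} therefore yields
\[
\textstyle\E_c[\Err_B(\rho)]=\sum_i\E_c[\psi_i(c)]\le2\sum_i\psi_i(c_i')+O(Bd_*).
\]
Rounding up increases the total loss by $O(1)$. So $\sum\Gamma\le O(1)$ in (a) and (b), by realizability. In (c), $\sum\Gamma$ is at most $O(1)$ plus the corresponding sum for $f^\star$. By the bound on $\E[e^{\Gamma/4}]$, the latter is at most $\frac32\sum(f^\star-r)^2+4\ln(1/\delta')$ with probability $1-\delta'$.

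Finally, $\sqrt\rho$ is a distance, so the unrounded function has error at most $2\rho+2/(TH)$ at every pair. In (a), normalizing moves $\sqrt{\wh f}$ by $|1-|\wh f|^{1/2}|$ in Euclidean norm, which is at most its distance from the unit vector $\sqrt P$. By \eqref{eq:div}, $\Delta(x)$ is then at most $8$ times the error of $\wh f$.
\end{proof}

Our algorithms make at most $2T$ calls in $T$ episodes. The \emph{good event} is that Lemma~\ref{lem:erm} holds for all of them, and it has probability at least $1-\delta/2$.

\section{Analysis of the Probes}\label{app:probe}
Throughout this appendix the context is fixed.

\subsection{Basic Lemmas}
\begin{lemma}[change of dynamics]\label{lem:chain}
Consider a randomized, history-dependent rule that chooses actions and may stop before any transition. Let $\mathbb Q$ and $\wh{\mathbb Q}$ be the laws of its record (states, actions and coin tosses) under $P$ and $\wh P$. Let $\theta$ be the expectation, under either law, of $\min\{1,\sum_h\Delta(x_h)\}$, where the sum is over the transitions made. Then $\TV(\mathbb Q,\wh{\mathbb Q})\le2\sqrt\theta$, and every $[0,1]$-valued function $\psi$ of the record satisfies
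\[
\E_{\mathbb Q}[\psi]\le2\E_{\wh{\mathbb Q}}[\psi]+9\theta,\qquad\E_{\wh{\mathbb Q}}[\psi]\le2\E_{\mathbb Q}[\psi]+9\theta .
\]
\end{lemma}

\begin{proof}
By symmetry, take $\theta$ under $\mathbb Q$. Let $R$ be the running likelihood ratio of $\wh{\mathbb Q}$ to $\mathbb Q$. It starts at $1$, and its final value satisfies $\Delta(\mathbb Q,\wh{\mathbb Q})=4(\E_{\mathbb Q}[\frac1{1+R}]-\frac12)$. A transition from $x$ to $s'$ multiplies $R$ by $z=\wh P_x(s')/P_x(s')$, and
\[
\frac1{1+Rz}-\frac1{1+R}=\frac{R(1-z)}{(1+R)^2}+\frac{R^2(1-z)^2}{(1+R)^2(1+Rz)}\le\frac{R(1-z)}{(1+R)^2}+\frac{(1-z)^2}{1+z}.
\]
The conditional mean of the first term is at most the part of $\Delta(x)$ that comes from states with $P_x(s')=0$. The conditional mean of the second term is the remaining part.

Let $\sigma$ be the first transition at which the running sum of $\Delta(x_h)$, including the current pair, exceeds $1$. The increments of $1/(1+R)$ before $\sigma$ have expected sum at most $\theta$. Those from $\sigma$ on sum to at most $1$, and $\sigma$ occurs with probability at most $\theta$. Hence $\Delta(\mathbb Q,\wh{\mathbb Q})\le8\theta$.

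The first claim now follows from \eqref{eq:div}. For the others, AM--GM gives $|p-p'|\le\frac{p+p'}3+\frac34\frac{(p-p')^2}{p+p'}$. This implies $p\le2p'+\frac98\frac{(p-p')^2}{p+p'}$, which we sum against $\psi$.
\end{proof}

\begin{lemma}[removing the truncation]\label{lem:trunc}
If $e=\Err_B(\phi)$, then $\sum_{x:\,n(x)\ge2e/B}n(x)\phi(x)\le2e$.
\end{lemma}

\begin{proof}
Call a trajectory heavy if $\sum_h\phi(x_h)>B$. Heavy trajectories have $\nu$-mass at most $e/B$. So a pair with $n(x)\ge2e/B$ gets at least half of its count from the other trajectories. Over those, the integral of $\sum_h\phi(x_h)$ is at most $e$.
\end{proof}

\subsection{Good Rounds}
The next two lemmas apply to both Section~\ref{sec:pac} and Section~\ref{sec:regret}, for runs of at most $4T$ episodes. Let $n_k$ be the true counts of rounds $1,\dots,k-1$, and set
\[
W_k(x)=\lambda_x+n_k(x),\qquad u_k(\tau)=\min\Big\{1,\sum_{x\in\tau}\frac{\lambda_x}{W_k(x)}\Big\}.
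\]
Then $u_k$ is nonincreasing in $k$, and $\ln(W_k(x)/\lambda_x)\le L$.

For a probe $\mu$ in round $k$, let $y^\mu(x)$ and $\wh y^\mu(x)$ be the probabilities that it plays $x$ under $P$ and under $\wh P_k$. Its probabilities of being flagged are $G(\mu)=\sum_xy^\mu(x)b(x)$ and $\wh G(\mu)=\sum_x\wh y^\mu(x)b(x)$. In both sections the probe can be coupled with an initial segment of the episode, so
\begin{equation}\label{eq:grow}
W_{k+1}(x)\ge W_k(x)+m_k\,y^{\mu_k}(x).
\end{equation}

\begin{lemma}\label{lem:good}
If round $k$ is good, then:
\begin{enumerate}
\item[(a)] $W_k(x)/4\le w(x)\le2W_k(x)$ for all $x$;
\item[(b)] $\sum_{x:\,b(x)<1}w(x)\Delta(x)\le8e_k$;
\item[(c)] $G(\mu)\le3\wh G(\mu)$ and $\wh G(\mu)\le3G(\mu)$ for every probe $\mu$;
\item[(d)] each of $m_ky^{\mu_k}(x)$ and $m_k\wh y^{\mu_k}(x)$ is at most twice the other plus $\lambda/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
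Sum Lemma~\ref{lem:chain} over the earlier episodes. Each of $n_k(x)$ and $\wh n(x)$ is at most twice the other plus $9e_k\le\lambda/16$. This gives (a). If $b(x)<1$, then $w(x)=\wh n(x)>\lambda$, so $n_k(x)\ge w(x)/4\ge2e_k$. Now (b) follows from Lemma~\ref{lem:trunc}.

Apply Lemma~\ref{lem:chain} to a probe, leaving the transition after a flagged step out of the record. By (b),
\[
9\theta\le9\sum_x\wh y^\mu(x)(1-b(x))\Delta(x)\le72e_k\max_x\frac{\wh y^\mu(x)}{w(x)}\le\frac\lambda2\max_x\frac{\wh y^\mu(x)}{w(x)} .
\]
Since $\lambda/w(x)\le b(x)$, this is at most $\wh G(\mu)/2$. Taking $\theta$ under $P$ gives $9\theta\le G(\mu)/2$ in the same way. This proves (c). For $\mu_k$, the capacity constraints give $9\theta\le\lambda/(2m_k)$, which proves (d).
\end{proof}

In a good round, let $Z_k=\{x:m_k\wh y^{\mu_k}(x)=w(x)\}$ be the set of pairs at capacity. In other rounds let $Z_k=\emptyset$. For a policy $\pi$, define the probe $\pi^{(k)}(a|s)=\pi(a|s)\I[(s,a)\notin Z_k]$.

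\begin{lemma}[progress]\label{lem:progress}
The following statements hold.
\begin{enumerate}
\item[(a)] Each pair belongs to $Z_k$ for at most $17L$ rounds $k$.
\item[(b)] $\sum_{k\text{ good}}m_k\wh G(\mu_k)\le36L\sum_x\lambda_x$.
\item[(c)] In a good round, for every policy $\pi$, the objective of \eqref{eq:lp} at $\wh y^{\pi^{(k)}}$ is at most its optimal value, and
\[
\wh G(\pi^{(k)})\ge\tfrac1{12}\,\E^\pi\big[u_k(\tau)\,\I[\tau\cap Z_k=\emptyset]\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x\in Z_k$, Lemma~\ref{lem:good}(a,d) gives $m_ky^{\mu_k}(x)\ge w(x)/4\ge W_k(x)/16$. By \eqref{eq:grow}, $\ln W_k(x)$ then grows by at least $1/17$. Its total growth is at most $L$.

(b) In a good round, $z(x)=m_ky^{\mu_k}(x)/W_k(x)$ is at most $5$, by Lemma~\ref{lem:good}(a,d). On $[0,5]$ we have $z\le3\ln(1+z)$. By Lemma~\ref{lem:good}(a,c) and \eqref{eq:grow},
\[
m_k\wh G(\mu_k)\le3m_kG(\mu_k)\le12\sum_x\lambda_xz(x)\le36\sum_x\lambda_x\ln\frac{W_{k+1}(x)}{W_k(x)} .
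\]
The right-hand side is nonnegative in every round, and its sum telescopes.

(c) The vector $\wh y^{\pi^{(k)}}$ satisfies the flow constraints and vanishes on $Z_k$. Outside $Z_k$, the capacity constraints are slack at the optimum. So a sufficiently small step from $\wh y^{\mu_k}$ towards $\wh y^{\pi^{(k)}}$ is feasible. The objective is linear, which gives the first claim.

For the second, run $\pi$ with independent flag coins. If $\tau$ avoids $Z_k$ and some coin raises a flag, then $\pi^{(k)}$ is flagged. Given $\tau$, some coin does so with probability
\[
1-\prod_{x\in\tau}(1-b(x))\ge\tfrac12\min\Big\{1,\sum_{x\in\tau}b(x)\Big\}\ge\tfrac14u_k(\tau).
\]
Now use $\wh G\ge G/3$.
\end{proof}

\section{Sample Complexity Bounds}\label{app:pac}
\subsection{Coverage and Value Difference}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
By Lemma~\ref{lem:progress}(a), a trajectory meets $Z_k$ in at most $17HL\le K/4$ rounds. So it avoids $Z_k$ in at least $K/4$ good rounds. Since $g=0$, Lemma~\ref{lem:progress}(b,c) gives
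\[
\frac K4\,\E^\pi[u_{K+1}]\le\sum_{k\text{ good}}\E^\pi\big[u_k\,\I[\tau\cap Z_k=\emptyset]\big]\le12\sum_{k\text{ good}}\wh G(\mu_k)\le\frac{432\,\lambda NL}m .\qedhere
\]
\end{proof}

\begin{lemma}[value difference]\label{lem:value}
Fix a context and a list of episodes with counts $n$. Suppose that a policy $\pi$ satisfies $\E^\pi[\min\{1,\sum_h\lambda/(\lambda+n(x_h))\}]\le\lambda\gamma$. For a model $\wh{\mathcal M}=(\wh P,\wh r)$, let $v=\Err_1(\TV^2)$ and $e^R=\Err_B((\wh r-r)^2)$. Then
\[
\big|V^\pi_{\mathcal M}-V^\pi_{\wh{\mathcal M}}\big|\le2H\lambda\gamma+H\big(4\gamma v+2\sqrt{\gamma v}\big)+4\gamma e^R/B+2\sqrt{\gamma e^R}.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the first step at which the running sum of $\lambda/(\lambda+n(x_h))$ reaches $1/2$. Such a step exists with probability at most $2\lambda\gamma$. Let $p(x)$ be the probability that $x$ is played strictly before $\sigma$. If $p(x)>0$ then $n(x)>\lambda$, so $\sum_xp(x)/n(x)\le2\gamma$.

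The action values of $\pi$ in the two models satisfy
\[
(Q-\wh Q)(x)=(r-\wh r)(x)+(P_x-\wh P_x)\wh V+P_x(V-\wh V).
\]
Unroll this until $\sigma$, and there use $|Q-\wh Q|\le H$. The value difference is at most
\[
2H\lambda\gamma+\sum_xp(x)\big(H\,\TV(x)+|\wh r-r|(x)\big).
\]
Let $\phi$ take values in $[0,1]$ and let $e=\Err_B(\phi^2)$. Split the pairs at the count $2e/B$. By Cauchy--Schwarz, $p\le1$ and Lemma~\ref{lem:trunc},
\[
\sum_xp(x)\phi(x)\le\frac{2e}B\sum_x\frac{p(x)}{n(x)}+\Big(\sum_x\frac{p(x)^2}{n(x)}\Big)^{1/2}\sqrt{2e}\le\frac{4\gamma e}B+2\sqrt{\gamma e}.
\]
Apply this to $\phi=\TV$ with truncation level $1$, and to $\phi=|\wh r-r|$.
\end{proof}

\subsection{The Logarithmic Loss}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C$ we have $\lambda\ge1$ and $Km\ge T/4$. Let
\[
\gamma=\frac{1728NL}{Km}\lesssim\frac{NL}T,\qquad\epsilon_0^2=\frac{NL(H^2d_P+d_R)}T\le\frac{\epsilon^2}C,\qquad a=\alpha\sqrt{HNL},\qquad B=\max\{1,a\}.
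\]
Given the exploration phase, choose $f^\star\in\FR$ with mean squared error at most $\alpha^2+1/(TH)$. The reward-fitting episodes are independent, and each adds at most $H$ to $\sum(f^\star-r)^2$. By the multiplicative Chernoff bound, this sum is at most $2TH\alpha^2+2+H\ln(2/\delta)$ with probability $1-\delta/2$. Assume this and the good event.

The exploration phase and the reward phase have the same measure $\nu$ in every context. By Lemma~\ref{lem:erm} and \eqref{eq:div},
\[
\E_c[e_k]\lesssim d_P,\qquad\E_c[v]\lesssim d_P,\qquad\gamma\,\E_c[e^R]\lesssim\gamma\,(Bd_R+Hd_P+TH\alpha^2)\lesssim B\epsilon_0^2+a^2 .
\]

By Markov's inequality, the contexts for which fewer than half of the rounds are good have probability $O(d_P/\lambda)$. They contribute $O(Hd_P/\lambda)=O(\epsilon_0)$ to the expected value difference.

For the other contexts, Lemmas~\ref{lem:cover} and~\ref{lem:value} apply to all policies at once. By Jensen's inequality, the dynamics terms contribute
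\[
O\big(H\lambda\gamma+H\gamma d_P+H\sqrt{\gamma d_P}\big)=O(\epsilon_0).
\]
The reward terms contribute $O(\epsilon_0^2+a^2/B+\sqrt B\epsilon_0+a)=O(\epsilon_0+a)$. Taking $C$ large proves the value bound. Since $\wh\pi^\star_c$ is optimal for $\wh{\mathcal M}(c)$, its suboptimality is at most twice that bound.
\end{proof}

\subsection{The Square Loss}
\begin{proof}[Proof of Theorem~\ref{thm:square}]
Normalization at most doubles the $\ell_1$ error. So for $x$ in layer $h$,
\[
\Delta(x)\le\|\wh P_x-P_x\|_1\le2\sqrt{|S_{h+1}|}\;\|\wh f_x-P_x\|_2 .
\]
Apply Cauchy--Schwarz over the layers and then over $\nu$, whose mass is at most $T$. Every round of every run has $e_k^2\le4|S|T\,\Err_1(\|\wh f-P\|_2^2)$. The final model has $v\le|S|\,\Err_1(\|\wh f-P\|_2^2)$. On the good event, Lemma~\ref{lem:erm}(b) gives $\E_c[e_k^2]\lesssim|S|Td_P$ and $\E_c[v]\lesssim|S|d_P$.

Say that run $j$ fails for $c$ if fewer than half of its rounds are good. By Markov's inequality this has probability $O(|S|Td_P/4^j)$ over $c$. The last run never fails, because $e_k\le T$. Let $\lambda(c)$ be the threshold of the first run that does not fail. Then
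\[
\E_c[\lambda(c)]\lesssim1+\sum_{j\ge0}2^j\min\{1,|S|Td_P/4^j\}\lesssim\sqrt{|S|Td_P}.
\]
The pooled counts dominate those of each run. By Lemma~\ref{lem:cover}, Lemma~\ref{lem:value} therefore applies to every context, with threshold $\lambda(c)$ and $\gamma=1728NL/(Km)\lesssim NL^2/T$. The dynamics terms contribute
\[
O\big(H\gamma\sqrt{|S|Td_P}+H\gamma|S|d_P+H\sqrt{\gamma|S|d_P}\big)=O(\epsilon/\sqrt C).
\]
The reward terms are bounded as in the previous proof, with $L^2$ in place of $L$.
\end{proof}

\section{Regret Analysis}\label{app:regret}
The regret is at most $HT$, so we may assume $T\ge69NL$. Then $T\ge K$ and $\lambda\ge1$. Epoch $j$ has $K(2^j-1)$ episodes. Completing the last epoch can only increase the regret, and brings the total to at most $4T$ episodes. We work on the good event of Lemma~\ref{lem:erm} for the budget $4T$, which changes $d_P$ and $d_R$ by a constant factor.

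Fix a context. Let $U_j=\E^{\pi^\star}[u_{k_j}]$, and let $e^R_j=\Err_1((\wh r-r)^2)$ be the error on the replay episodes of epoch $j$.

\subsection{The Error Caused by the Rewards Approximation}
\begin{lemma}[replay]\label{lem:replay}
In epoch $j$, write $e=e_{k_j}$.
\begin{enumerate}
\item[(a)] The regret of the replay is at most the total regret of rounds $1,\dots,k_j-1$ plus $12H\sqrt{Hte}$.
\item[(b)] If round $k_j$ is good, every trajectory satisfies
\[
-e_j^R/\lambda'\le\sum_{x\in\tau}(r-\ul r)(x)\le e_j^R/\lambda'+32H\,u_{k_j}(\tau).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In epoch $1$ we have $t=0$, $\ul r=0$ and $u_1=1$, so both claims hold. Let $t>0$.

The vector $\wh n/t$ is an occupancy measure under $\wh P_{k_j}$, so it is the occupancy measure of $\bar\pi$ under that kernel. A trajectory has at most $H$ nonzero terms $\Delta(x)$, each at most $2$. Hence their sum is at most $2H\psi$, where $\psi=\min\{1,\sum_{x\in\tau}\Delta(x)\}$. Apply Lemma~\ref{lem:chain} to $\psi$ and the earlier policies. The parameter $\bar\theta$ of $\bar\pi$ in that lemma, taken under $\wh P_{k_j}$, then satisfies
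\begin{equation}\label{eq:replay}
t\bar\theta\le\sum_x\wh n(x)\Delta(x)\le2H(2e+9e)=22He .
\end{equation}

(a) Under $\wh P_{k_j}$ and the true rewards, the replay and the earlier rounds have the same total value. By the total variation bound of Lemma~\ref{lem:chain}, passing to $P$ changes the first total by at most $2H\sqrt{22Hte}$. By Cauchy--Schwarz it changes the second by at most $2H\sqrt{te}$.

(b) Let $\xi=|\wh r-r|$, let $\bar n$ be the true counts of the replay, and set
\[
\tilde n(s,a)=\min\{\bar n(s,a),\,\bar n(s^\circ)/H\}.
\]
We first show that for any choice of one action $a_s$ per state,
\begin{equation}\label{eq:decor}
\sum_s\tilde n(s,a_s)\,\xi(s,a_s)^2\le2e^R_j .
\end{equation}
Run $\bar\pi$, and mark each visit to $(s,a_s)$ independently with probability $\xi(s,a_s)^2\min\{1,1/(H\bar\pi(a_s|s))\}$. The expected number of marks is the left side of \eqref{eq:decor} divided by $t$. The probability of at least one mark is at most $e_j^R/t$. Because $\bar\pi$ is Markov, each of the $H$ original steps is marked with conditional probability at most $1/H$ given the past. So the expected number of marks after the first is at most $1$. This proves \eqref{eq:decor}.

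Suppose $b^R(s,a)<1$. Then $\wh n(s^\circ)\ge\wh n(s,a)>4H\lambda$, and $w=\wh n$ at both pairs. By \eqref{eq:replay} and Lemma~\ref{lem:chain}, $\wh n\le2\bar n+198He\le2\bar n+2H\lambda$. So $\bar n\ge\wh n/4$ at both pairs. Using $\lambda'\le H\lambda$,
\[
\frac{\lambda'}{\tilde n(s,a)}\le\frac{4H\lambda}{\wh n(s,a)}+\frac{4H\lambda'}{\wh n(s^\circ)}=b^R(s,a).
\]
By AM--GM, $(\xi-b^R)_+\le\tilde n\xi^2/(4\lambda')$ at $(s,a)$. This is trivially true also when $b^R(s,a)\ge1$. A trajectory plays at most one action per state, so by \eqref{eq:decor} the sum of $(\xi-b^R)_+$ along it is at most $e^R_j/\lambda'$.

Finally, $-(\xi-b^R)_+\le r-\ul r\le2b^R+(\xi-b^R)_+$, and the sum of $r-\ul r$ along $\tau$ is at most $H$. By Lemma~\ref{lem:good}(a), $\min\{H,\sum2b^R\}\le32Hu_{k_j}(\tau)$.
\end{proof}

\subsection{The Error Caused by the Dynamics Approximation}
\begin{lemma}\label{lem:round}
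Let round $k$ lie in epoch $j$, and let rounds $k$ and $k_j$ be good. Then
\[
V^{\pi^\star}_{\mathcal M}-V^{\pi_k}_{\mathcal M}\le68HU_j-272H\,\E^{\pi^\star}\big[u_k\I[\tau\cap Z_k=\emptyset]\big]+3264H\,\wh G(\mu_k)+\frac{2He_k}\lambda+\frac{2e^R_j}{\lambda'} .
\]
\end{lemma}

\begin{proof}
Write $\wh P=\wh P_k$ and $\zeta(x)=\I[b(x)<1]\,w(x)\Delta(x)/(8\lambda)$. By Lemma~\ref{lem:good}(b), $\sum_x\zeta(x)\le e_k/\lambda$. Since $\TV\le b+\TV^2/(4b)$ and $\TV^2\le\Delta/2$, every function $V$ with values in $[0,H]$ satisfies
\begin{equation}\label{eq:onestep}
(1-b(x))\,\big|(P_x-\wh P_x)V\big|\le Hb(x)+H\zeta(x).
\end{equation}
For a probe $\mu$, define $J^\mu=0$ on $S_H$ and, with $x=(s,a)$,
\[
J^\mu(s)=\sum_a\mu(a|s)\Big[\ul r(x)-Hb(x)+(1-b(x))\wh P_xJ^\mu\Big]+\Big(1-\sum_a\mu(a|s)\Big)\ul V(s).
\]
Write $J(\mu)$ for its value at the initial state, and $\ul V_0$ for that of $\ul V$. Unrolling $\ul V-J^\mu$ gives
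\[
J(\mu)=\ul V_0-3264H\sum_x\wh y^\mu(x)g(x).
\]
So \eqref{eq:lp} maximizes $J+3264H\wh G$. View $\pi^\star$ as a probe that never retires. Then $J(\pi^{\star(k)})\ge J(\pi^\star)$, because $g\ge0$ and retiring only decreases $\wh y$. Lemma~\ref{lem:progress}(c) now gives
\begin{equation}\label{eq:opt}
J(\pi^\star)-J(\mu_k)\le3264H\,\wh G(\mu_k)-272H\,\E^{\pi^\star}\big[u_k\I[\tau\cap Z_k=\emptyset]\big].
\end{equation}

Let $\widetilde V$ denote values under the true dynamics and the reward $\ul r$. These lie in $[0,H]$. Let $\zeta_{\ge s}$ be the sum of $\zeta$ over the layer of $s$ and all later layers.

\emph{The learner.} For any $V$ with values in $[0,H]$, \eqref{eq:onestep} gives
\[
\ul r(x)+(1-b(x))P_xV\ge\ul r(x)-Hb(x)+(1-b(x))\wh P_xV-H\zeta(x).
\]
The left side is at most $\ul r(x)+P_xV$. By backward induction, the greedy policy has $\widetilde V(s)\ge\ul V(s)-H\zeta_{\ge s}$. Apply the same induction to $\pi_k$ at states where the probe is still running, bounding the value after a flag below by $0$. Its value there is at least $J^{\mu_k}(s)-H\zeta_{\ge s}$. Hence
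\[
\widetilde V^{\pi_k}\ge J(\mu_k)-He_k/\lambda .
\]

\emph{The optimal policy.} By \eqref{eq:onestep}, $P_xV\le(1-b(x))\wh P_xV+2Hb(x)+H\zeta(x)$. Unrolling along $\pi^\star$ gives
\[
\widetilde V^{\pi^\star}-J(\pi^\star)\le\sum_x\wh y^{\pi^\star}(x)\big(3Hb(x)+H\zeta(x)\big)\le3H\wh G(\pi^\star)+He_k/\lambda .
\]
By Lemma~\ref{lem:good}(a,c), $\wh G(\pi^\star)\le3G(\pi^\star)\le12\,\E^{\pi^\star}[u_k]\le12U_j$.

By Lemma~\ref{lem:replay}(b), $V^{\pi^\star}_{\mathcal M}-V^{\pi_k}_{\mathcal M}\le\widetilde V^{\pi^\star}-\widetilde V^{\pi_k}+32HU_j+2e_j^R/\lambda'$. Combining these bounds with \eqref{eq:opt} proves the lemma.
\end{proof}

\subsection{Combining Both Errors}
\begin{proof}[Proof of Theorem~\ref{thm:regret}]
If round $k$ or round $k_j$ is not good, then $1\le144(e_k+e_{k_j})/\lambda$. So the inequality of Lemma~\ref{lem:round} holds for every round once we add $O(H(e_k+e_{k_j})/\lambda)$, with the term $\wh G(\mu_k)$ present only for good $k$.

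A trajectory has $2H$ pairs, so it meets $Z_k$ in at most $34HL\le K/2$ rounds. Also $u_k\ge u_{k_{j+1}}$ throughout epoch $j$. Summed over the episodes of the rounds of epoch $j$, the first two terms of Lemma~\ref{lem:round} therefore give at most
\[
68HK\big(2^{j-1}U_j-2^jU_{j+1}\big).
\]
Over all epochs this telescopes to at most $68HK$. By Lemma~\ref{lem:progress}(b), the third terms sum to $O(HL(N\lambda+|S|\lambda'))$.

Now average over the context, using $\E_c[e_k]\lesssim d_P$ and $\E_c[e^R_j]\lesssim d_R$. The total regret of the rounds is
\[
\lesssim HK+HNL\lambda_P+(N+H|S|)L\lambda_R+\frac{HTd_P}{\lambda_P}+\frac{Td_R}{\lambda_R}\lesssim H\sqrt{TNLd_P}+\sqrt{T(N+H|S|)Ld_R},
\]
where we used $K\le\sqrt{TK}\lesssim\sqrt{TNL}$. By Lemma~\ref{lem:replay}(a) and $H\le N$, each of the $O(L)$ replays obeys a bound of the same order. This proves the first claim.

For the Markov variant, give epoch $j$ a total of $K2^{j-1}$ rounds of one episode each. Require equality in the flow constraints of \eqref{eq:lp}, so that probes never retire, and play $\mu_k$ for the whole episode. The capacity constraints are vacuous because $w\ge1$. Thus $\pi^\star$ itself is feasible, and \eqref{eq:opt} holds with $Z_k$ replaced by $\emptyset$. Lemma~\ref{lem:progress}(b) used only the feasibility of $\mu_k$, and Lemma~\ref{lem:round} used only that the value after a flag is nonnegative. The rest of the proof is unchanged.
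\end{proof}

\section{The Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} A deterministic tree on layers $0,\dots,h_0$, of width at most $n_0$, lets the learner choose one of $n_0$ tracks. Each track has one state in each of the layers $h_0,\dots,2h_0-1$. There are also a good chain and a bad chain, which run to layer $H$ and cannot be left. On a track, one action moves forward, and at the end of the track it enters the bad chain. Every other pair on a track is an \emph{arm}, and enters each chain with probability $1/2$. There are $M=h_0n_0(|A|-1)=\Theta(N)$ arms, $M\ge8$, and an episode pulls at most one.

There are $D$ equally likely contexts, each with one special arm. We take $D=\lfloor h_0d/2\rfloor$ in (i), and $D=d$ otherwise. The special arms are drawn uniformly among the assignments that place at most $d$ of them in each layer.

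In (i) and (ii), the good chain pays $1$ in layers $2h_0,\dots,H-1$, and all other rewards are $0$. The special arm enters the good chain with probability $1/2+\eta$, where $\eta=4\epsilon/h_0$. In (iii) only arms pay. Their rewards are Bernoulli with mean $1/2$, or $1/2+\eta$ for the special arm, where $\eta=4\epsilon$. In all cases $\eta\le1/4$.

In (ii) and (iii) the class of all these instances has at most $M^d\le N^d$ members. In (i), let the class of a layer contain all kernels with at most $d$ special (context, arm) combinations. The value of such a function at a point depends only on whether the corresponding combination is special. A pseudo-shattered set must therefore use distinct combinations, and some function must make all of them special. So the pseudo-dimension is at most $d$.

\emph{The bound.} Fix a context $c$ and the special arms of the other contexts. At most $(D-1)/d\le h_0/2$ layers are full, so the special arm $z$ of $c$ is uniform over at least $M/2$ arms. Let $p_z$ be the probability that the output policy pulls $z$ in context $c$. Let $T_z$ be the number of such pulls during learning.

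Let $\E_z$ refer to the instance with special arm $z$, and $\E_0$ to the instance in which $c$ has none. Then $\sum_zp_z\le1$ and $\sum_z\E_0[T_z]\le T/D$. The KL divergence from the history under $\E_0$ to the history under $\E_z$ is at most $4\eta^2\E_0[T_z]$. By the inequalities of Pinsker and Jensen, the average of $\E_z[p_z]$ over $z$ is at most
\[
\frac2M+\sqrt{\frac{4\eta^2T}{DM}}\le\frac12\qquad\text{whenever }T\le\frac{DM}{64\eta^2}.
\]
Let $Y\in[0,1]$ be the probability, averaged over contexts, that the output policy misses the special arm. For such $T$ we have $\E[Y]\ge1/2$, so $Y>1/4$ with probability at least $1/3$. The suboptimality is at least $4\epsilon Y$, so on some instance the learner fails with probability at least $1/3$. Substituting $D$ and $\eta$ into $DM/(64\eta^2)$ gives the three bounds.
\end{proof}

\end{document}
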